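\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nop}{\mathsf{nop}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\dv}{\mathsf{div}}
\newcommand{\fr}{\mathsf{fr}}

\title{Timed Systems That Compare Ages Need Bounded Tree-Width,\\
over Every Read-Once Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

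\begin{abstract}
Timed systems with stacks or queues can be analyzed by viewing their behaviors
as graphs: emptiness is decidable on MSO-definable classes of bounded
tree-width. We prove a converse that assumes nothing about the order in which the
storage returns its items. A storage discipline is an arbitrary class of finite
words with a matching, in which every written item is read exactly once. Over
every discipline of unbounded tree-width, emptiness is undecidable for timed
systems that can load the age of an item into a clock and compare clocks. The same
holds for systems that instead have strict guards and can test whether an age is
an integer. For both models, an MSO-definable discipline thus has decidable
emptiness if and only if it has bounded tree-width. Some such timing feature is
needed: if ages are only tested against intervals, we show that emptiness is
decidable for unordered storage with boundedly many alternations between writing
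and reading, which has unbounded tree-width. The main tool is a structure theorem
for ordered matchings of unbounded tree-width.
\end{abstract}

\section{Introduction}

Since the introduction of timed automata~\cite{AD94}, much work has gone into
combining clocks with unbounded storage. The outcome depends on the storage.
Reachability is decidable for a stack whose symbols have ages~\cite{AAS12}, and
undecidable for Petri nets whose tokens have ages~\cite{VFC99}. For channels it
depends on the topology~\cite{KY06}. Each of these results was first obtained by
an argument specific to its model.

Akshay, Gastin and Krishna~\cite{AGK18} proposed a uniform route to decidability,
building on work on untimed systems~\cite{MP11,CGK12}. A behavior is drawn as a
word with extra edges that join each write to the matching read. If the graphs of
interest form an MSO-definable class of bounded tree-width, emptiness reduces to a
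question about tree automata. With Jug\'e~\cite{AGJK19}, they extended the method
to strict guards, to queues, and to clock values that travel through the storage
and are compared by diagonal guards.

In this paper we ask whether this method misses anything. Is there a kind of
storage, or a restriction on the use of a familiar one, that produces graphs of
unbounded tree-width and still has decidable emptiness? Without time there is.
If items may be read in any order, then all matchings occur, and yet emptiness is
just Petri net reachability, which is decidable~\cite{Mayr84}. We show that all
such exceptions disappear once the system can compare the ages of the items it
reads.

We call any class of words with a perfect matching a \emph{storage discipline}.
Thus runs are finite and sequential, each item is read once, and the storage is
empty at acceptance, as for the stacks of~\cite{AGK18}. We consider two timed
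models. \emph{Tracking} systems have closed guards, possibly diagonal, and can
load the age of an item into a clock. These features are among those
of~\cite{AGJK19}. \emph{Periodic} systems have neither loads nor diagonal guards.
They have strict guards and can test whether an age is an integer, a simple case
of the periodic and fractional constraints of~\cite{CG00,CL18}.

Our main result (Theorem~\ref{thm:main}) is that, in each of the two models,
\emph{emptiness is undecidable over every storage discipline of unbounded
tree-width}. The discipline need not be definable, decidable, or closed under any
operation. For MSO-definable disciplines it follows that emptiness is decidable
exactly when tree-width is bounded (Corollary~\ref{cor:dichotomy}). For these
models and disciplines, the tree automata method therefore covers every decidable
case.

The natural attempt at a proof is to guess a large grid minor and tile it with a
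computation. The system would then have to verify its guess. But the paths of a
grid minor may go back and forth in time, whereas a tracking system knows only a
bounded number of past instants. We replace the grid by structures that are
aligned with the order of events. We show (Theorem~\ref{thm:structure}) that a
discipline of unbounded tree-width contains either arbitrarily large
\emph{chains} of intervals, or arbitrarily large \emph{rail systems} built on a
fixed number of intervals. The proof studies monotone sequences of positions in
an ultraproduct. Each structure is a sequence of levels crossed by many disjoint
paths. Comparisons of ages suffice to verify the levels. The paths need no
verification: we use them to route a flow whose value between two levels is the
content of a counter.

Finally, we show that the theorem fails if ages are only tested against
intervals, as they are in~\cite{AGK18}. For such systems, even with strict
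guards, emptiness is decidable over unordered storage that alternates boundedly
often between writing and reading (Theorem~\ref{thm:plain}). This discipline has
unbounded tree-width.

The closest earlier converse is Seese's theorem~\cite{Seese91}, by which MSO
satisfiability is undecidable on every class of graphs of bounded degree and
unbounded tree-width; see~\cite{CE12}, and \cite{AGN14,BG19} for the setting of
stacks and queues. It uses the full logic to recognize a grid, and the example of
Petri nets shows that it does not carry over to emptiness of automata. Engelfriet
and Vogler~\cite{EV19} study storage types defined by MSO formulas and note that
bounded tree-width is sufficient for decidable emptiness. Our chains resemble the
path-of-sets systems of Chekuri and Chuzhoy~\cite{CC16} and the long path
property of permutation classes of Jel\'inek, Opler and
Pek\'arek~\cite{JOP21}. What we need in addition is a structure that always
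exists and whose levels consist of boundedly many intervals. The decidability
half of our dichotomy is essentially that of~\cite{AGK18,AGJK19}, and we include
its short proof for our model.

\section{Storage disciplines and timed systems}

We fix a finite alphabet $\Sigma$ of operation names. For a real number $t$, we
write $\fr(t)=t-\lfloor t\rfloor$.

\subsection{Preliminaries: behaviors as graphs}

\begin{definition}
A \emph{behavior} is a finite word over $\Sigma$ together with a partition of its
positions into pairs $(u,v)$ with $u<v$. In such a pair, $u$ is a \emph{write} and
$v$ is the matching \emph{read}. A \emph{storage discipline} is a set of
behaviors.
\end{definition}

The graph of a behavior has the positions as vertices, a \emph{successor edge}
between consecutive positions, and a \emph{matching edge} for each pair. The
tree-width of a behavior is that of its graph. A discipline is
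\emph{MSO-definable} if it consists of the behaviors satisfying a sentence of
monadic second-order logic over the letters and the two edge relations.

For example, a stack is the discipline in which matching edges do not cross, and
a queue is the one in which they do not nest. The set of all behaviors describes
unordered storage. Letters can name the data structure being accessed or the
priority of an item. So multi-stack systems under any restriction on rounds,
phases or scopes are also covered, as are deques and queues with finitely many
priorities.

\subsection{Timed systems over a discipline}

A \emph{timed system} has finite sets of states, clocks and storage symbols, an
initial state, a set of final states, and finitely many transitions
$(s,\gamma,\mathsf{op},R,s')$. Here $R$ is a set of clocks to reset. The guard
$\gamma$ is a conjunction of constraints $x\in I$ and \emph{diagonal} constraints
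$x-y\in I$, where $x,y$ are clocks and $I$ is an interval with integer or infinite
endpoints. The operation $\mathsf{op}$ is one of the following, where
$a\in\Sigma$ and $b$ is a storage symbol.
\begin{enumerate}
\item $\nop$ leaves the storage unchanged.
\item $\mathsf{write}(a,b)$ stores an item with symbol $b$ and age $0$.
\item $\mathsf{read}(a,b,J,Y)$ removes an item with symbol $b$ whose age is in
$J$, and \emph{loads} this age into the clocks of $Y$. The set $J$ is an interval
as above or $\N$, and $Y\cap R=\emptyset$.
\end{enumerate}

An \emph{accepting run} consists of a path of $n$ transitions from the initial
state to a final state, real time-stamps $t_0\le t_1\le\dots\le t_n$, and a
bijection from the writes to the reads. The bijection sends a write $u$ to a later
read $v$ with the same symbol, such that $t_v-t_u$ lies in the set $J$ of that
read. All guards must hold, in the following sense. Every clock has an
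\emph{origin}, initially the position $0$. The guard at position $v$ is evaluated
with the value $t_v-t_o$ for a clock of origin $o$. Afterwards, the clocks that
are reset get origin $v$, and those that are loaded get the matching write as
their origin.

The \emph{behavior of the run} consists of its writes and reads, their names in
$\Sigma$, and the bijection. The \emph{non-emptiness problem over} a fixed
discipline $\cC$ asks whether a given timed system has an accepting run whose
behavior is in $\cC$.

We single out three kinds of timed systems. A system is
\begin{itemize}
\item \emph{tracking} if all its guards use closed intervals and every read has
$J=[0,\infty)$;
\item \emph{periodic} if it has no diagonal guards and every read has $J=\N$ and
$Y=\emptyset$;
\item \emph{plain} if, in every read, $J$ is an interval and $Y=\emptyset$.
\end{itemize}

\subsection{Disciplines of bounded tree-width}

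The next lemma is essentially due to~\cite{AGJK19}. A \emph{basic constraint} on
two positions $u,v$ has one of the forms
\[
t_v-t_u\bowtie c,\qquad
\lfloor t_v\rfloor-\lfloor t_u\rfloor\bowtie c,\qquad
\fr(t_v)\bowtie\fr(t_u),
\]
where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $c$ is an integer with $|c|\le M$, for a
given bound $M$.

\begin{lemma}\label{lem:real}
Suppose that MSO formulas define a linear order on a finite structure and, for
each form of basic constraint, the pairs on which it is imposed. Then we can
compute an MSO sentence stating that some non-decreasing time-stamps satisfy all
these constraints.
\end{lemma}

\begin{proof}
Include monotonicity among the constraints. If the integer part increases by more
than $M+1$ between consecutive positions, reducing this increase to $M+1$
preserves all constraints. So the sentence guesses the increases in
$\{0,\dots,M+1\}$. The relations
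$\lfloor t_v\rfloor-\lfloor t_u\rfloor\bowtie c$ are then MSO-definable.

If $\lfloor t_v\rfloor-\lfloor t_u\rfloor\ne c$, the guess determines whether
$t_v-t_u\bowtie c$ holds. Otherwise this constraint is equivalent to
$\fr(t_v)\bowtie\fr(t_u)$. We are left with an MSO-definable system of weak and
strict inequalities between fractional parts. It has a solution in $[0,1)$ if and
only if no cycle of inequalities contains a strict one. This is expressible in
MSO.
\end{proof}

\begin{proposition}\label{prop:dec}
Over an MSO-definable discipline of bounded tree-width, non-emptiness of timed
systems is decidable.
\end{proposition}

\begin{proof}
Let $k$ bound the tree-width. Adding position $0$ and the $\nop$ positions to a
behavior subdivides successor edges and attaches pendant paths. The resulting
graph has tree-width at most $\max(k,2)$. On such graphs, an MSO sentence can
guess the transitions and check states, symbols and membership in the discipline.
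Origins of clocks are MSO-definable from this guess. Every guard and every
interval constraint on an age bounds the difference of two time-stamps, and
$J=\N$ equates two fractional parts. So Lemma~\ref{lem:real} applies. Finally,
MSO satisfiability over graphs of bounded tree-width is decidable~\cite{CE12}.
\end{proof}

\section{The structure of behaviors of unbounded width}
\label{sec:structure}

This section does not involve time. We define the two structures and show that one
of them is unavoidable. An \emph{interval} of positions is a nonempty set of the
form $\{v\mid u\le v\le u'\}$.

\subsection{Chains and rail systems}

A \emph{layering} of length $m$ in a behavior consists of pairwise disjoint sets
of positions $L_1,\dots,L_m$, called \emph{levels}, and a set of
\emph{admissible} edges. Each admissible edge must have its two ends in the same
level or in consecutive levels. The layering is \emph{wide} if there are $m$
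vertex-disjoint paths of admissible edges from $L_1$ to $L_m$.

\begin{definition}
A \emph{chain} of length $m$ consists of pairwise disjoint intervals
$L_1,\dots,L_m$ and, for each $t<m$, a nonempty set $E_t$ of matching edges
between $L_t$ and $L_{t+1}$. The admissible edges are those of the sets $E_t$ and
the successor edges inside each $L_t$.
\end{definition}

The intervals of a chain may occur in any order in the word. In the second
structure a level has several intervals, but their order is regular. A
\emph{template} is a finite connected simple graph in which each vertex has a
direction, \emph{rising} or \emph{falling}.

\begin{definition}
A \emph{rail system} of length $m$ with template $H$ consists of the following.
\begin{itemize}
\item Pairwise disjoint intervals $R_g$, one for each vertex $g$ of $H$, called
\emph{rails}. Each $R_g$ is partitioned into intervals $R_{g,1},\dots,R_{g,m}$,
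called \emph{cells}. They are numbered from left to right if $g$ is rising, and
from right to left otherwise.
\item For each edge $gh$ of $H$ and each $t$, one matching edge between $R_{g,t}$
and $R_{h,t}$, called the $t$-th \emph{$gh$-rung}.
\end{itemize}
Its levels are $L_t=\bigcup_g R_{g,t}$. An edge is admissible in two cases.
\begin{enumerate}[label=$(\mathsf{R}_{\arabic*})$]
\item\label{R1} Its ends are in the same rail, in equal or consecutive cells.
\item\label{R2} It is a matching edge written in $R_g$ and read in $R_{h,t}$, where
$gh$ is an edge of $H$. Moreover, in the direction of $g$, its write comes
strictly after the $(t-1)$-th $gh$-rung if $t>1$, and strictly before the
$(t+1)$-th $gh$-rung if $t<m$.
\end{enumerate}
\end{definition}

In \ref{R2}, the write lies in cell $t-1$, $t$ or $t+1$ of $R_g$. So rail systems,
like chains, are layerings.

\begin{theorem}\label{thm:structure}
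Let $\cC$ be a discipline of unbounded tree-width. At least one of the following
holds.
\begin{enumerate}
\item For every $m\ge2$, some behavior in $\cC$ has a wide chain of length $m$.
\item There is a template $H$ such that, for every $m\ge2$, some behavior in $\cC$
has a wide rail system of length $m$ with template $H$.
\end{enumerate}
\end{theorem}

It is essential that $H$ does not depend on $m$, because $H$ will be built into a
finite control. The idea of the proof is to pass to a limit of behaviors, choose
a place where a highly connected set accumulates, and follow the matching edges
that accumulate there. If they lead to infinitely many places, we find chains.
Otherwise, the finitely many places reached form the template.

\subsection{Germs in a limit of behaviors}

A set $X$ of vertices is \emph{well-linked} if any two subsets $A,B\subseteq X$ of
equal size are joined by $|A|$ vertex-disjoint paths. For every $n$, each graph of
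sufficiently large tree-width has a well-linked set of size at least
$n$~\cite{Reed97,HW17}. So we can choose behaviors $W_n\in\cC$ with well-linked
sets $X_n$ such that $|X_n|\ge n$.

Let $(W,X)$ be the ultraproduct of the structures $(W_n,X_n)$ along a
non-principal ultrafilter, with the order of positions in the signature. By
\L o\'s's theorem~\cite{CK90}, $W$ is a discrete linear order with its successor
relation and a perfect matching, and $X$ is infinite. The set $X$ has a first
element, a second element, and so on, which we denote by $x_1<x_2<\cdots$.
Moreover, every first-order sentence true in $(W,X)$ is true in some $(W_n,X_n)$.
We call this last fact \emph{transfer}.

A \emph{rising germ} is a set $g=\{v\in W\mid v\le v_i\text{ for some }i\}$, where
$v_1<v_2<\cdots$ is an infinite sequence. Its \emph{tails} are the sets
$\{v\in g\mid v\ge u\}$ with $u\in g$. \emph{Falling} germs and their tails are
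defined symmetrically. A sequence \emph{converges} to a germ if it eventually
stays in each tail. We use three facts.
\begin{enumerate}[label=$(\mathsf{G}_{\arabic*})$]
\item\label{G1} The tails of a germ are convex and nested, and the difference of
two distinct tails is an interval. Every finite set is disjoint from some tail.
\item\label{G2} Every infinite sequence of distinct positions has a subsequence
that converges to a germ.
\item\label{G3} Finitely many distinct germs have pairwise disjoint tails.
\end{enumerate}
The first is immediate, and for the second we take a monotone subsequence. For the
third, it suffices to consider two germs. If they have the same direction, one
strictly contains the other and has a tail that avoids it. If they have opposite
directions, either they are disjoint, or a common point separates a tail of one
from a tail of the other.

Two distinct germs are \emph{adjacent} if every tail of one is joined to every
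tail of the other by a matching edge. This defines the \emph{germ graph}.

\begin{lemma}\label{lem:refine}
Let $O$ be a finite set of germs with pairwise disjoint tails $U_g$, $g\in O$.
There are tails $U'_g\subsetneq U_g$, avoiding any prescribed finite set, with the
following properties.
\begin{enumerate}
\item If $g,h\in O$ are adjacent, a matching edge joins the intervals
$U_g\setminus U'_g$ and $U_h\setminus U'_h$.
\item Suppose that $O$ is a connected component of the germ graph. Then every edge
with an end in $U'_g$ either has its other end in $U_g$, or is a matching edge
with its other end in $U_h$ for some $h$ adjacent to $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both properties survive shrinking the $U'_g$, so we may establish them
separately. For the first, choose a matching edge between $U_g$ and $U_h$ for each
adjacent pair, and let the new tails avoid all the chosen ends.

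For the second, successor edges cause no difficulty. The order is discrete and
$U'_g\ne U_g$, so both neighbors of a point of $U'_g$ lie in $U_g$. Let $U$ be the
union of $U_g$ and of the tails $U_h$ for $h$ adjacent to $g$. Suppose that every
tail of $g$ has a point matched outside $U$. Since $g$ is generated by a
sequence, there are distinct points $a_i$ converging to $g$ whose partners $b_i$
lie outside $U$. The $b_i$ are distinct as well. By \ref{G2}, we may assume that
they converge to a germ $h$. Then $h=g$ or $h$ is adjacent to $g$. In both cases
$b_i\in U$ for large $i$, a contradiction.
\end{proof}

\subsection{Finding a wide layering}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $g_0$ be the rising germ generated by $x_1<x_2<\cdots$, and let $O$ be its
connected component in the germ graph. Fix $m\ge2$.

\medskip\noindent\textbf{The component is infinite.}
We find in $W$ pairwise disjoint intervals $L_1,\dots,L_m$, each containing
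pairwise disjoint intervals $J_{t,1},\dots,J_{t,m}$, such that a matching edge
joins $J_{t,r}$ to $J_{t+1,r}$ for all $t<m$ and $r\le m$. An infinite connected
graph has a path with $m$ vertices or a vertex of infinite degree.

Suppose first that $g_1,\dots,g_m$ is a path. Choose disjoint tails by \ref{G3} and
apply Lemma~\ref{lem:refine} $m$ times. Let $J_{t,r}$ be the interval removed from
the tail of $g_t$ in the $r$-th application, and let $L_t=\bigcup_r J_{t,r}$.

Suppose next that $g$ has infinite degree. Choose disjoint tails for $g$ and for
$2m^2$ of its neighbors. Keep $m^2$ neighbors $h_1,\dots,h_{m^2}$ whose tails lie
on the same side of the tail of $g$, numbered from left to right. Apply
Lemma~\ref{lem:refine} $m^2$ times. Let $A_i$ be the $i$-th interval removed from
the tail of $g$, and let $B_j$ be the union of all intervals removed from the tail
of $h_j$. Every $A_i$ is joined to every $B_j$. Put $J_{t,r}=A_{(t-1)m+r}$ for odd
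$t$ and $J_{t,r}=B_{(t-1)m+r}$ for even $t$. Let $L_t$ be the convex hull of
$\bigcup_r J_{t,r}$. These hulls are pairwise disjoint.

The existence of such intervals is a first-order statement about their endpoints,
so it transfers to some $W_n$. There we choose one edge between $J_{t,r}$ and
$J_{t+1,r}$ for each $t$ and $r$, and obtain a chain. For each $r$, the chosen
edges and the successor edges inside the intervals $J_{t,r}$ contain a path from
$L_1$ to $L_m$. These $m$ paths are disjoint, so the chain is wide.

\medskip\noindent\textbf{The component is finite.}
Let $H$ be the germ graph restricted to $O$, with the directions of the germs. It
does not depend on $m$.

Choose disjoint tails for the germs of $O$. Pick a set $A$ of $2m$ points of $X$ in
the tail of $g_0$, and then shrink that tail so that it avoids $A$. Call the
resulting tails $U^0_g$. None of them meets $A$. Iterating
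Lemma~\ref{lem:refine} gives tails $U^0_g\supsetneq U^1_g\supsetneq\cdots$ and
intervals $Z^i_g=U^i_g\setminus U^{i+1}_g$. Every tail of $g_0$ contains
infinitely many points of $X$. So we can arrange that $Z^{3m}_{g_0}$ contains a
set $B$ of $2m$ points of $X$. The intervals satisfy the following.
\begin{enumerate}[label=$(\mathsf{Z}_{\arabic*})$]
\item\label{Z1} For each edge $gh$ of $H$, a matching edge joins $Z^i_g$ and
$Z^i_h$.
\item\label{Z2} An edge with an end in $Z^i_g$, where $i\ge1$, has its other end in
some $Z^j_h$ with $|i-j|\le1$. If $h\ne g$, then it is a matching edge and $gh$ is
an edge of $H$.
\end{enumerate}
For \ref{Z2}, Lemma~\ref{lem:refine} puts the other end in $U^{i-1}_h$ for a
suitable $h$. That end is not in $U^{i+2}_h$, since the lemma would then put the
first end in $U^{i+1}_g$.

Keep only the intervals with $i\le 6m-1$, and \ref{Z2} for $i\le6m-2$. Their
relative order, the properties \ref{Z1} and \ref{Z2}, and the conditions on $A$
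and $B$ form a first-order statement. We transfer it to some $(W_n,X_n)$ and work
there. For $1\le t\le 2m-1$, let
\[
R_{g,t}=Z^{3t-1}_g\cup Z^{3t}_g\cup Z^{3t+1}_g ,
\]
and choose the $t$-th $gh$-rung between $Z^{3t}_g$ and $Z^{3t}_h$. This is a rail
system of length $2m-1$. We have $B\subseteq L_m$, and $A$ lies outside all
levels.

Every edge with both ends in the rails is admissible. Within one rail, this is
immediate from \ref{Z2}. An edge written in $R_g$ and read in $R_{h,t}$, with
$g\ne h$, is written in some $Z^j_g$ with $3t-2\le j\le3t+2$. The rungs numbered
$t-1$ and $t+1$ end in $Z^{3t-3}_g$ and $Z^{3t+3}_g$, so \ref{R2} holds.

Since $X_n$ is well-linked, there are $2m$ disjoint paths from $B$ to $A$. By
\ref{Z2}, each of them reaches $L_1$ or $L_{2m-1}$ before it leaves the rails.
Stop each path at its first such visit, and keep the part that starts at its last
visit to $L_m$. This part lies within the levels $1,\dots,m$ or within the levels
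$m,\dots,2m-1$. One of the two cases occurs for at least $m$ paths. Restricting
the rails to the corresponding $m$ levels gives a wide rail system.
\end{proof}

\section{Automata for counter computations}

We now run a counter machine on a layering, executing one instruction in each
level. We first describe the encoding, and then show that it can be verified by
comparing the positions of writes.

\subsection{Counters as flows}

Consider two counters with values in $\mathbb{Z}$, initially $0$, and the
instructions $\inc_c$, $\dec_c$ and $\zero_c$ for $c\in\{1,2\}$. Their
\emph{effects} on counter $c$ are $+1$, $-1$ and $0$, and they have effect $0$ on
the other counter. A word of instructions is \emph{valid} if each counter $c$ has
value $0$ at every occurrence of $\zero_c$ and at the end. A \emph{program} is a
finite automaton over the instructions that accepts only words of length at least
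$2$.

\begin{lemma}\label{lem:minsky}
It is $\Sigma^0_1$-hard to decide whether a program accepts a valid word.
\end{lemma}

\begin{proof}
We use Minsky's encoding~\cite{Minsky67} of a two-counter machine by a single
number $n=2^a3^b$, initially $1$. For $p\in\{2,3\}$, a step multiplies $n$ by $p$,
divides it exactly by $p$, or checks that $p$ does not divide it. We replace these
steps by the languages
\begin{gather*}
(\dec_1\,\inc_2^{\,p})^*\,\zero_1\,(\dec_2\,\inc_1)^*\,\zero_2,
\qquad
(\dec_1^{\,p}\,\inc_2)^*\,\zero_1\,(\dec_2\,\inc_1)^*\,\zero_2,\\
\textstyle\bigcup_{0<r<p}\
\dec_1^{\,r}\,(\dec_1^{\,p}\,\inc_2)^*\,\zero_1\,
\inc_1^{\,r}\,(\dec_2\,\inc_1^{\,p})^*\,\zero_2 .
\end{gather*}
From the values $(n,0)$, the tests force the number of iterations of each star.
They can be passed exactly when the step is possible, and the result is $(n',0)$
for the correct $n'$. The program begins with $\inc_1$, and it ends with
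$\dec_1^+$ when the machine halts.
\end{proof}

A \emph{flow} on a layering is a set of admissible edges, each given an
orientation. The \emph{divergence} of a position is its out-degree minus its
in-degree. Let $\delta_1\cdots\delta_m$ be a word of instructions. A
\emph{witness} for this word on a layering of length $m$ is a pair of flows
$f_1,f_2$, with divergences $\dv_1,\dv_2$, such that for all $t$ and $c$:
\begin{enumerate}[label=$(\mathsf{W}_{\arabic*})$]
\item\label{W1} $\dv_c$ is nonzero on at most one position of $L_t$, and its sum
over $L_t$ is the effect of $\delta_t$ on $c$;
\item\label{W2} if $\delta_t=\zero_c$, then no edge of $f_c$ has an end in $L_t$.
\end{enumerate}

\begin{lemma}\label{lem:flow}
A word that has a witness on some layering is valid. A valid word of length $m$
has a witness on every wide layering of length $m$.
\end{lemma}

\begin{proof}
By \ref{W1}, the value of $c$ after $t$ instructions is the sum of $\dv_c$ over
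$L_1\cup\dots\cup L_t$. This is the net flow out of that set, and only edges
between $L_t$ and $L_{t+1}$ contribute to it. Hence it is $0$ when $t=m$. By
\ref{W2}, it is also $0$ when $\delta_t=\zero_c$.

Conversely, take a valid word. For each $c$, cut it at the occurrences of
$\zero_c$. Each piece has as many occurrences of $\inc_c$ as of $\dec_c$, and we
pair them arbitrarily. There are fewer than $m$ pairs in total, so each pair can
be given its own path among the $m$ disjoint paths from $L_1$ to $L_m$. Consider a
pair of instructions with indices $s<t$. Follow its path up to the first visit to
$L_t$, and keep the part that starts at the last earlier visit to $L_s$. This part
stays within the levels $s,\dots,t$. Add it to $f_c$, oriented from the level of
the increment to that of the decrement. Then \ref{W1} holds. So does \ref{W2},
because none of $\delta_s,\dots,\delta_t$ is $\zero_c$.
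\end{proof}

\subsection{Checking a layering with stamps}

It is convenient to use an intermediate model, a variant of register
automata~\cite{KF94}. A \emph{stamp automaton} is a nondeterministic finite
automaton that scans a behavior from left to right. It has finitely many
registers, which hold positions and are initially $0$. At a write, it chooses a
symbol from a finite set. At a read, it obtains the symbol and the position of
the matching write. At each step, it may compare the register contents, the
current position and the obtained position with one another. It then changes
state and may assign any of these values to registers.

Even without registers, such an automaton can guess labels from a finite set for
the positions and edges. It can check any regular condition on the word that lists
each position with its own label and those of its incident edges. We use this
without further comment.

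\begin{lemma}\label{lem:chain}
From a program $\cP$ we can compute a stamp automaton $\cA$ with the following
properties. If $\cA$ accepts some behavior, then $\cP$ accepts a valid word. If
$\cP$ accepts a valid word of length $m$, then $\cA$ accepts every behavior that
has a wide chain of length $m$.
\end{lemma}

\begin{proof}
The automaton guesses disjoint intervals, called \emph{blocks}, and labels each
with a transition of $\cP$. It selects some matching edges with both ends in
blocks. For each selected edge, it designates one end as the \emph{source} and the
other as the \emph{target}. The edge is \emph{forward} if its source is its write,
and \emph{backward} otherwise. The \emph{out-group} of a block is the set of
selected edges with source in it, and its \emph{in-group} is the set of those with
target in it. The automaton checks the following.
\begin{enumerate}[label=$(\mathsf{C}_{\arabic*})$]
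\item\label{C1} Exactly one block has an empty in-group, and its transition starts
in an initial state. The transition of each block with an empty out-group ends in
a final state. For each selected edge, the transition of the source block ends in
the state where that of the target block starts.
\item\label{C2} In each nonempty group, all edges are forward or all are backward.
So the ends by which they belong to the group are all writes or all reads, and we
speak of a \emph{write group} or a \emph{read group}. In each write group, the
edge with the leftmost write is flagged \emph{first} and the edge with the
rightmost write is flagged \emph{last}. There are no other flags.
\item\label{C3} Each read group has exactly one edge flagged first and exactly one
flagged last. They have, respectively, the least and the greatest write position
in the group.
\end{enumerate}
Only \ref{C3} needs registers, and it needs a bounded number.

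\begin{claim}
The read groups and the write groups are the same sets of edges.
\end{claim}

\begin{proof}
We treat forward edges, the other case being identical. Their write groups lie in
distinct blocks, so they are linearly ordered. For a write group $P$, let $Q(P)$ be
the read group that contains its first edge. By \ref{C3}, $Q$ is a bijection from
write groups to read groups. The last edge in $Q(P)$ belongs to a write group
$\sigma(P)$. Again by \ref{C3}, $\sigma$ is a permutation and $\sigma(P)\ge P$ for
all $P$. Hence $\sigma$ is the identity.

So every edge of $Q(P)$ is written between the first and the last write of $P$,
which gives $Q(P)\subseteq P$. Both families partition the selected forward edges,
so all these inclusions are equalities.
\end{proof}

By the claim, every nonempty out-group is the in-group of exactly one block, and
conversely. Start at the block with an empty in-group and follow the out-groups.
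Since predecessors are unique, we meet distinct blocks $L_1,\dots,L_m$ and stop at
a block with an empty out-group. These blocks form a chain, and no selected edge
joins them to any other block. By \ref{C1}, their labels spell a word accepted by
$\cP$.

The automaton also guesses two flows on the selected edges and the successor edges
inside blocks. It checks \ref{W1} and \ref{W2} in each block. If it accepts, the
word spelled by the chain has a witness, and is valid by Lemma~\ref{lem:flow}.

Conversely, take a valid accepted word and a wide chain of the same length. Use
the levels as blocks, label them with an accepting path of $\cP$, and select the
edges of $E_t$ with their sources in $L_t$. Then \ref{C1}--\ref{C3} hold, and
Lemma~\ref{lem:flow} supplies the flows.
\end{proof}

\begin{lemma}\label{lem:rail}
From a program $\cP$ and a template $H$ we can compute a stamp automaton $\cA$
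with the following properties. If $\cA$ accepts some behavior, then $\cP$ accepts
a valid word. If $\cP$ accepts a valid word of length $m$, then $\cA$ accepts
every behavior that has a wide rail system of length $m$ with template $H$.
\end{lemma}

\begin{proof}
\textbf{Rails and rungs.}
The automaton guesses disjoint intervals $R_g$, one for each vertex of $H$, and a
partition of each into cells. For every edge $gh$ of $H$, it marks matching edges
between $R_g$ and $R_h$ as $gh$-rungs. It checks that every cell of these two
rails contains exactly one end of a $gh$-rung. While scanning the later of the two
rails, it compares the write positions of successive $gh$-rungs. They must
increase if $g$ and $h$ have the same direction, and decrease otherwise.

It follows that $R_g$ and $R_h$ have the same number of cells. If cells are
numbered in the direction of their rail, each rung joins cells with the same
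number. Since $H$ is connected, the guess is a rail system.

\medskip\noindent\textbf{Instructions.}
Each cell is labelled with a transition of $\cP$ and a vertex of $H$, called the
\emph{active} rail. The two cells of each rung must have the same label. Thus the
label is constant on every level. On one fixed rail, the automaton checks that the
transitions form an accepting path of $\cP$, in the direction of that rail.

\medskip\noindent\textbf{Flows.}
The automaton guesses two sets of oriented edges with both ends in the rails, and
labels each of these edges with the rails of its ends. It checks \ref{W2} in each
cell. For \ref{W1}, it requires the divergences to vanish in cells whose own rail
is not active, and checks the condition in the remaining cell of each level.

It remains to check that the flow edges are admissible. A successor edge only has
to stay within a rail. For a matching edge within one rail, the automaton keeps
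the first positions of the current cell and of the cell to its left in registers.
It checks that the write lies in one of these two cells, which is \ref{R1}.

A flow edge written in $R_g$ and read in another rail $R_h$ is allowed only if
$gh$ is an edge of $H$. Condition \ref{R2} then concerns pairs of neighboring
cells of $R_h$. It compares the write positions of the flow edges from $R_g$ that
are read in one cell with the write position of the $gh$-rung of the other. For
the current cell and the one to its left, and for each neighbor $g$, the automaton
stores the write position of the rung and the least and greatest write positions
of these flow edges. It makes the comparisons at the end of each cell.

The automaton therefore accepts exactly the behaviors that have a rail system with
template $H$ carrying a witness for a word accepted by $\cP$. Both properties
follow from Lemma~\ref{lem:flow}.
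\end{proof}

\section{Undecidability for timed systems}

We now implement stamps with clocks. A tracking system represents a position by
its time-stamp, and a periodic system represents it by a fractional part.

\begin{lemma}\label{lem:sim}
From a stamp automaton $\cA$ we can compute a tracking system and a periodic
system, both using only the constants $0$ and $1$. For each of them, the behaviors
of its accepting runs are exactly the behaviors accepted by $\cA$.
\end{lemma}

\begin{proof}
Both systems keep the state of $\cA$ in their control and use its symbols as
storage symbols. If $\cA$ has $r$ registers, they have a pool of $r+2$ clocks,
and the control maps each register to a clock of the pool. At each position, two
clocks of the pool are unused. The first receives the current position. At a
read, the second receives the position of the matching write. Assignments to
registers only change the map. It remains to explain how clocks receive these
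positions and how they are compared.

\medskip\noindent\textbf{Tracking systems.}
There is one more clock $p$. Every write or read has the guard $p=1$, and resets
$p$ and the first unused clock. A read also loads the second unused clock. Thus
position $v$ of the behavior occurs at time $t_0+v$, and at that time a clock
representing position $u$ has value $v-u$. A $\nop$ transition with guard $p=0$
follows. It makes the comparisons, using guards $x-y\in[0,0]$ and
$x-y\in[1,\infty)$.

\medskip\noindent\textbf{Periodic systems.}
By shifting time, we may assume that $t_0=0$. There are two more clocks, $z$ and
$p$. For each nonempty set $Z$ of clocks, every state has a $\nop$ transition
called a \emph{tick} of these clocks. Its guard says that the clocks of $Z$ equal
$1$ and all others are less than $1$, and it resets $Z$. Every other transition
requires all clocks to be less than $1$.

The \emph{phase} of a clock is the fractional part of the time of its last reset.
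Ticks preserve phases and cannot be skipped. The clock $z$ is reset only by ticks,
so its phase is $0$. From one tick of $z$ to the next, in the absence of other
resets, the clocks tick in the order of their phases. Clocks with equal phases
tick together. By recording these ticks, the control can compare all phases.

We represent position $v$ by a phase $\varphi(v)$, with
$0=\varphi(0)<\varphi(1)<\dots<1$. To process position $v$, the system waits for
a tick of $p$, whose phase is $\varphi(v-1)$. Before the next tick of $z$, it fires
a transition with guard $p>0$ that resets $p$ and the first unused clock. Their
new phase $\varphi(v)$ lies strictly between $\varphi(v-1)$ and $1$.

If $v$ is a write, this same transition performs it. If $v$ is a read, a later
transition performs it with $J=\N$ and resets the second unused clock. If $u$ is
the matching write, the age is an integer exactly when the current time has
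fractional part $\varphi(u)$. The system can always wait for such a time, and the
second clock then receives phase $\varphi(u)$. Finally the system compares phases.
Since $\varphi$ is strictly increasing, this gives the order of the positions that
the clocks represent.
\end{proof}

We obtain our main result.

\begin{theorem}\label{thm:main}
Let $\cC$ be any storage discipline of unbounded tree-width. Non-emptiness over
$\cC$ is $\Sigma^0_1$-hard, hence undecidable, both for tracking systems and for
periodic systems. This holds even if the systems use only the constants $0$
and~$1$.
\end{theorem}

\begin{proof}
Fix an alternative of Theorem~\ref{thm:structure} that holds for $\cC$, together
with the template $H$ in the second case. Given a program $\cP$, compute a stamp
automaton $\cA$ by Lemma~\ref{lem:chain} or Lemma~\ref{lem:rail}, accordingly.

If $\cP$ accepts no valid word, then $\cA$ accepts no behavior at all. If $\cP$
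accepts a valid word of length $m$, then some behavior of $\cC$ has a wide layering
of length $m$ of the chosen kind, and $\cA$ accepts this behavior. We conclude by
Lemmas~\ref{lem:sim} and~\ref{lem:minsky}.
\end{proof}

The reduction depends on $\cC$ only through a finite amount of information, namely
the alternative and the template. We do not claim that this information can be
computed from a description of $\cC$. The number of clocks depends on the template
but not on the program.

\begin{corollary}\label{cor:dichotomy}
For an MSO-definable storage discipline $\cC$, the following are equivalent.
\begin{enumerate}
\item $\cC$ has bounded tree-width.
\item Non-emptiness over $\cC$ is decidable for all timed systems.
\item Non-emptiness over $\cC$ is decidable for tracking systems.
\item Non-emptiness over $\cC$ is decidable for periodic systems.
\end{enumerate}
If these conditions fail, all three problems are $\Sigma^0_1$-complete.
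\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:dec} and Theorem~\ref{thm:main}. For membership in
$\Sigma^0_1$, enumerate the sequences of transitions together with a matching, and
evaluate on each the sentence from the proof of Proposition~\ref{prop:dec}.
\end{proof}

\section{Plain timed systems beyond bounded width}

A plain system cannot distinguish two ages that exceed its largest constant. We
show that this leaves room for decidability beyond bounded tree-width. For
$k\ge1$, let $\cB_k$ be the set of behaviors that can be cut into at most $2k$
intervals, each containing only writes or only reads. The matching is unrestricted.

\begin{theorem}\label{thm:plain}
For every $k\ge1$, the discipline $\cB_k$ is MSO-definable and has unbounded
tree-width, and non-emptiness of plain timed systems over $\cB_k$ is decidable.
\end{theorem}

Exact ages matter only near the moments at which writing gives way to reading.
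We sort the events near these moments by the fractional parts of their
time-stamps, following an idea from time-bounded verification~\cite{ORW09}. The
existence of a matching then becomes a counting condition.

\begin{proof}
Definability is clear. For the tree-width, take $m$ intervals, each made of $m$
consecutive cells, and place the odd-numbered intervals before the even-numbered
ones. Join the $r$-th cell of interval $t$ to the $r$-th cell of interval $t+1$,
giving each cell one position per incident edge. All writes precede all reads.
Contracting the cells gives an $m\times m$ grid minor, so the tree-width is at
least $m$.

\medskip\noindent\textbf{Cutting a run into tracks.}
Let $M$ bound the absolute values of the constants of the system. Cut a run with
behavior in $\cB_k$ into at most $2k$ parts, none of which contains both a write
and a read. For each of these cuts, let $\tau$ be the time-stamp just after it.
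For every integer $q$ with $|q-\tau|\le M+1$, cut again between the time-stamps
less than $q$ and the others. We get at most $2k(2M+4)$ parts, called
\emph{tracks}.

A track is \emph{short} if all its time-stamps have the same integer part. Tracks
$P<Q$ are \emph{distant} if more than $M$ time units pass from the end of $P$ to
the start of $Q$. Suppose that $P<Q$, that $P$ contains a write, and that $Q$
contains a read. Then one of the original cuts, with time $\tau$, separates them.
If $P$ is not short, its time-stamps are less than $\lfloor\tau\rfloor-M$. If $Q$
is not short, its time-stamps are at least $\lfloor\tau\rfloor+M+1$. So either
$P$ and $Q$ are distant, or both are short and their integer parts differ by at
most $M$.

We try all the finitely many possibilities for the following data: the number of
tracks, which tracks may write and which may read, which are short, which
write/read pairs of tracks are distant, and the differences of integer parts for
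the other such pairs. We keep only the data consistent with $\cB_k$ and with the
alternative above.

\medskip\noindent\textbf{Encoding the run.}
List the positions of the tracks that are not short in the order of the run. Then
list the positions of the short tracks by increasing fractional part, breaking
ties by the order of the run. Each letter records a transition and a track
number. In the second list, markers separate the \emph{classes} of positions with
equal fractional part.

The order of the run is definable in this word: compare track numbers first, and
then positions in the word. Since the system is plain, its guards do not depend on
the matching. The guards, the chosen data and the order of the classes are all
expressed by basic constraints. By Lemma~\ref{lem:real} and the equivalence of MSO
and finite automata on words, we can compute a finite automaton that accepts the
encodings of accepting paths whose time-stamps can be chosen to satisfy all these
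constraints. The matching has not been checked so far.

\medskip\noindent\textbf{Checking the matching.}
For each write and each read, we guess a \emph{type} $(b,P,Q,\rho)$. Here $b$ is
its symbol, and $P<Q$ are the tracks of the write and of the read. If $P$ and $Q$
are distant, then $\rho=*$. Otherwise $\rho\in\{<,=,>\}$ prescribes how the
fractional part of the write compares with that of the read. The type determines
whether the age lies in the interval of a read transition, and we check this at
every read. It remains to check, with counters, that the writes and reads of each
type can be paired in accordance with $\rho$. All counters are non-negative and
must be $0$ at the end.
\begin{itemize}
\item If $\rho$ is $*$, we count writes and reads in two counters, and decrement
them together at the end.
\item If $\rho$ is $<$, a write increments an auxiliary counter and a read
decrements a main counter. At a marker, any amount may be moved from the auxiliary
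counter to the main one. The case $>$ is symmetric.
\item If $\rho$ is $=$, a write increments a counter and a read decrements it.
Within a class, the positions of $P$ precede those of $Q$. So the pairing exists
exactly when this counter is $0$ after each class. We keep the sum of all such
counters in one further counter, and test only that one.
\end{itemize}
The product with the finite automaton is a vector addition system with states in
which a single counter is tested for zero. Reachability is decidable for such
systems~\cite{Rein08,Bonnet11}.
\end{proof}

\section{Conclusion}

For tracking and periodic timed systems, bounded tree-width is necessary for
decidable emptiness over every read-once storage discipline. For MSO-definable
disciplines it is also sufficient. In these models, a decidable under-approximation
that restricts only the graph of a behavior is therefore always subsumed by a
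bound on tree-width. Theorem~\ref{thm:structure} concerns ordered matchings alone,
and may be useful for other models that can check only local conditions.

Two questions remain open here. The first is to characterize the disciplines that
are decidable for plain systems. By Theorem~\ref{thm:plain}, tree-width is not the
answer there. The second concerns storage in which an item may be read many times,
or may be left unread without the system knowing it, as in higher-order stacks and
lossy channels. Our flows rely on each item being read exactly once, so the proof
does not cover these cases.

\end{document}
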